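\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ctr}{\mathbf{o}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The limits of non-convergence to global minimizers\\ in data driven supervised learning: the optimal success\\ probability of gradient descent for shallow ReLU networks\\ and a counterexample for deep ReLU networks}
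\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Do, Hannibal, and Jentzen proved that stochastic gradient descent (SGD) methods miss the infimal empirical risk of a large ReLU network with high probability on every data set that the network cannot interpolate. They bound the success probability by an exponential function of the width of the first hidden layer, and their main theorem assumes that this width controls all other widths. We show that neither the exponential rate nor the assumption is an artifact of the proof. For one hidden layer of any width and any input dimension $d\ge2$, the supremum of the success probability over all non-interpolable data sets and all SGD methods \emph{equals} the probability that no neuron is inactive at initialization. This supremum is approached by plain full-batch gradient descent with a constant learning rate on deterministic data. We thereby obtain the optimal constant in the exponent, and we find for Gaussian initialization on $[-1,1]^d$ that non-convergence at width $l$ ceases to hold for all data at $d\sim2\ln l/\ln\ln l$. For deep networks we construct one sequence of data and architectures of unbounded width and depth for which the infimal risk is positive and gradient descent converges to a global minimizer with probability bounded away from zero. The assumption on the widths therefore cannot be removed.
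\end{abstract}

\tableofcontents

\section{Introduction}

In data driven supervised learning an artificial neural network (ANN) is fitted to finitely many input-output pairs by applying a stochastic gradient descent (SGD) method to the empirical risk. If the ANN cannot interpolate the data, one may still hope that the method finds the best possible fit. Do, Hannibal, and Jentzen \cite{DHJ} showed that this hope fails for large ANNs with the rectified linear unit (ReLU) activation, whatever the data may be. The probability to reach a positive infimal risk is at most $\varrho^{-1}\exp(-\varrho\ell_1)$, where $\ell_1$ is the width of the first hidden layer and $\varrho>0$ is a constant \cite[Corollary 5.5]{DHJ}. Their main result \cite[Theorem 5.15]{DHJ} states that this probability tends to zero as the number of parameters tends to infinity, provided that the widths satisfy
\begin{equation}\label{eq:dom}
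\max\{\ell_1,\ell_2,\dots,\ell_L\}\le\mathfrak f(\ell_1)
\end{equation}
for some fixed function $\mathfrak f\colon\N\to\N$.

The proof uses a single feature of the dynamics: certain neurons are inactive at initial time and never recover. It ignores non-global local minimizers, neurons that die during training, and the fact that all neurons have to find different roles. One might therefore expect that the bound is far from the truth for any concrete method, and that \eqref{eq:dom} is merely technical. In this work we refute both expectations.

We use the following terminology throughout. Let $d\ge2$, $a<b$, and $D=[a,b]^d$. An \emph{architecture} is a vector $\ell=(\ell_0,\dots,\ell_L)\in\N^{L+1}$ with $\ell_0=d$ and $\ell_L=1$. A parameter vector $\theta$ consists of weights $W_k\in\R^{\ell_k\times\ell_{k-1}}$ and biases $\fb_k\in\R^{\ell_k}$, and its realization is
\[
\cN^\theta(x)=\fb_L+W_L\bigl(\cdots\bigl(\fb_2+W_2(\fb_1+W_1x)_+\bigr)_+\cdots\bigr)_+,
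\]
where $t_+=\max\{t,0\}$ acts coordinatewise. A \emph{data set} $\cD$ is a finite list of pairs $(x^m,y^m)\in D\times\R$, $1\le m\le M$, with pairwise distinct inputs. Its empirical risk is
\[
\cL(\theta)=\frac1M\sum_{m=1}^M|\cN^\theta(x^m)-y^m|^2 ,
\]
and $\cD$ is \emph{non-interpolable} if $\inf_\theta\cL(\theta)>0$.

Generalized gradients are computed by the chain rule with $\one_{(0,\infty)}$ as the derivative of the ReLU; this agrees with \cite[Corollary 4.13]{DHJ}. As in \cite[Setting 5.1]{DHJ}, an \emph{SGD method} moves by a function of all generalized mini-batch gradients seen so far, and it leaves a coordinate unchanged as long as this coordinate has vanished in all of these gradients. The mini-batches are arbitrary, with inputs in $D$. This class contains momentum SGD and Adam \cite[Section 6]{DHJ}. It also contains \emph{gradient descent} (GD) with learning rate $\gamma$, that is, $\Theta_n=\Theta_{n-1}-\gamma\,\mathcal G(\Theta_{n-1})$ with $\mathcal G$ the generalized gradient of $\cL$. A neuron on the first hidden layer is \emph{inactive} if its preactivation is non-positive on all of $D$.

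\begin{theorem}\label{thm:shallow}
Let $l\in\N$ and $\ell=(d,l,1)$, let $\Theta_0$ be a random parameter vector with independent coordinates, assume that each weight of $\Theta_0$ has a density, and let $\cA$ be the event that no hidden neuron of $\Theta_0$ is inactive. Then
\begin{enumerate}[(i)]
\item every SGD method satisfies on every non-interpolable data set that
\[
\P\Bigl(\inf_{n\in\N_0}\cL(\Theta_n)=\inf_\theta\cL(\theta)\Bigr)\le\P(\cA),
\]
\item for every $\varepsilon>0$ there exists $\gamma_0>0$ such that for every $\gamma\in(0,\gamma_0]$ there exists a non-interpolable data set on which GD with learning rate $\gamma$ satisfies
\[
\P\bigl(\Theta_n\text{ converges to a global minimizer of }\cL\bigr)\ge\P(\cA)-\varepsilon .
\]
\end{enumerate}
\end{theorem}

The substance of Theorem \ref{thm:shallow} is item (ii). The data set is deterministic, all parameters are trained, and there is no neuron to spare: a single inactive neuron excludes global optimality. Nevertheless, GD assigns a different task to each neuron and converges. Thus inactivity at initial time is the only obstruction that holds for all data sets. This has three consequences (see Subsection \ref{sub:cor}).
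\begin{itemize}
\item Under a scaled standard normal initialization we have $\P(\cA)=(1-p)^l$, where $p$ is the probability that one neuron is inactive. The exponential rate in \cite{DHJ} is therefore optimal, and the best constant in the exponent is $-\ln(1-p)$.
\item It is essential in \cite{DHJ} that $d$ is small compared to the width. On $[-1,1]^d$ the optimal bound changes from $o(1)$ to $1-o(1)$ at $d\sim2\ln l/\ln\ln l$.
\item The biases in Theorem \ref{thm:shallow} may have any distribution. If they are initialized at zero and $a<0<b$, then $\P(\cA)=1$, and no non-trivial bound holds for all data sets.
\end{itemize}

Our second result concerns deep ANNs and condition \eqref{eq:dom}.

\begin{theorem}\label{thm:deep}
There exist pairs $(x^m,y^m)\in D\times[-3,3]$, $m\in\N$, with pairwise distinct inputs, and for every $\Sigma>0$ there exists $\delta>0$, with the following property. Let $L\ge4$ and
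\begin{equation}\label{eq:arch}
\ell=(d,2,1,\ell_3,\dots,\ell_{L-1},1)\qquad\text{with}\qquad\textstyle\sum_{k=3}^{L-1}1/\ell_k\le\Sigma .
\end{equation}
Then there exists $M\in\N$ such that the first $M$ pairs form a non-interpolable data set and such that GD converges to a global minimizer with probability at least $\delta$ in each of the following situations:
\begin{enumerate}[(i)]
\item The coordinates of $\Theta_0$ are independent and centered normal, with variance one on the first two layers and suitable positive variances elsewhere, and $\gamma>0$ is sufficiently small.
\item The vector $s^{-1}\Theta_0$ is standard normal, $s>0$ is sufficiently small, $\gamma\in(0,\frac14]$, and all labels are multiplied by $s^L\prod_{k=3}^{L-1}(\ell_k/2)^{1/2}$.
\end{enumerate}
\end{theorem}

With $\Sigma=1$ we may take the architectures $(d,2,1,k,1)$, or $(d,2,1,k,\dots,k,1)$ with $k$ layers of width $k$, and let $k\to\infty$. In item (i) all hypotheses of \cite[Theorem 5.15]{DHJ} except \eqref{eq:dom} then hold, and its conclusion fails. Item (ii) shows that the effect does not depend on unequal variances if the scale of the labels may depend on the architecture.

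Both theorems concern statements that are uniform over the data, and they make no claim about typical data. In Theorem \ref{thm:shallow} the labels are very large, so that the first four steps of GD are long although $\gamma$ is small. We do not determine the optimal probability for $d=1$, for gradient flow, or for a given architecture with several hidden layers.

\subsection{Literature review}

Non-convergence due to inactive layers in very deep ANNs was established in \cite{CJR,LSSK}. Jentzen and Riekert \cite{JR} proved non-convergence with high probability for the true risk of wide shallow ANNs. Item (i) of Theorem \ref{thm:shallow} is a routine adaptation of their argument to empirical risks. The article \cite{DHJ} treats empirical risks of deep ANNs, and \cite{DJR} treats their true risks. The probability that enough neurons are active was proposed in \cite{SK} as a measure of trainability, since activity is necessary for successful training. Data sets on which training fails for other reasons are constructed in \cite{HS,SS}, and the influence of the geometry of a teacher ANN on the success of training is studied in \cite{Sand}.

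In the positive direction, convergence to zero risk holds with high probability for strongly overparameterized ANNs \cite{Du} and with positive probability under local conditions \cite{Cha}. Such results do not apply when the infimal risk is positive. We are not aware of an earlier lower bound that matches the rate in \cite{DHJ}, even up to the constant in the exponent, nor of an earlier proof that \eqref{eq:dom} is needed.

Several ingredients of our proofs have precedents. Neurons move independently in a piecewise constant force field as long as the labels dominate the output \cite{MBG}. A single long gradient step can realign neurons \cite{Ba}. Training has been programmed through the design of the network in \cite{AS,Wel} and, empirically, through the design of the data in \cite{WZTE}. Counting intersections of hyperplanes with a convex curve is a classical way to obtain lower bounds on the width \cite{Baum}. Lemma \ref{lem:PL} is a standard length estimate (cf.\ \cite{Cha,OS}), and the role of $\sum_k1/\ell_k$ in Lemma \ref{lem:gain} is known from \cite{HR}.

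\subsection{Structure of this work}

Section \ref{sec:upper} contains the proof of item (i) of Theorem \ref{thm:shallow}. In Section \ref{sec:min} we construct non-interpolable data sets with many exactly tied global minimizers. In Section \ref{sec:steer} we add data that send the neurons to different destinations within four steps. In Section \ref{sec:conv} we prove convergence from there and complete the proof of Theorem \ref{thm:shallow}. Section \ref{sec:deep} contains the proof of Theorem \ref{thm:deep} and does not rely on Sections \ref{sec:upper}--\ref{sec:conv}.

In all sections $\ctr$ is the center of $D$, $h=(b-a)/2$, and $D_\lambda=\ctr+[-\lambda h,\lambda h]^d$. We write $\Pi=\ctr+\R\mathbf e_1+\R\mathbf e_2$, where $\mathbf e_1,\mathbf e_2$ are the first two unit vectors. We put $\tilde x=(x,1)$ and $H=\max_{x\in D}\|\tilde x\|$, and we identify $w\in\R^{d+1}$ with the affine function $w(x)=\ip{w,\tilde x}$.

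\section{Upper bounds for the probability to reach the infimal risk}\label{sec:upper}

In this section we show that for shallow ANNs one inactive neuron already raises a positive infimal risk (cf.\ \cite[Propositions 3.11 and 3.18]{JR} and \cite[Lemma 3.11]{DHJ}).

\subsection{Mathematical description of shallow ANNs}

\begin{setting}\label{set:shallow}
Let $l\in\N$ and $\ell=(d,l,1)$, and write $\theta=((w_i,v_i)_{i\le l},c)$ with $w_i\in\R^{d+1}$ and $v_i,c\in\R$, so that $\cN^\theta(x)=c+\sum_{i=1}^lv_i\,w_i(x)_+$.
\end{setting}

In Setting \ref{set:shallow} one step of GD is the simultaneous update
\begin{equation}\label{eq:step}
w_i\leftarrow w_i+v_iF(w_i),\qquad v_i\leftarrow v_i+\ip{F(w_i),w_i},\qquad c\leftarrow c+\frac{2\gamma}M\sum_{(x,y)\in\cD}(y-\cN^\theta(x)),
\end{equation}
where the \emph{force} $F$ is given by
\begin{equation}\label{eq:force}
F(w)=\frac{2\gamma}M\sum_{(x,y)\in\cD}(y-\cN^\theta(x))\,\tilde x\,\one_{\{w(x)>0\}} .
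\end{equation}

\subsection{The effect of one inactive neuron}

\begin{lemma}\label{lem:one}
Assume Setting \ref{set:shallow} and let $\cD$ be non-interpolable. Then the infimum of $\cL$ over all $\theta$ with an inactive neuron is strictly larger than $\inf_\theta\cL(\theta)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:one}]
Let $y\in\R^M$ be the vector of labels and let $Z_k\subseteq\R^M$ be the closure of the set of output vectors of shallow ANNs with $k$ hidden neurons, where $Z_0$ consists of the constant vectors. Let $z$ be a point of $Z_{l-1}$ nearest to $y$. Since $Z_{l-1}\subseteq Z_l$ and $y\notin Z_l$, we have $r=y-z\ne0$.

Choose $u\in\R^d$ such that the numbers $\ip{u,x^m}$ are distinct, and let $m_*$ maximize $\ip{u,x^m}$ among all $m$ with $r_m\ne0$. For $t$ slightly smaller than $\ip{u,x^{m_*}}$ the vector $z'=((\ip{u,x^m}-t)_+)_{m\le M}$ satisfies $\ip{r,z'}=r_{m_*}z'_{m_*}\neq0$. As $z+\R z'\subseteq Z_l$, the distance from $y$ to $Z_l$ is smaller than $\|r\|$. Every $\theta$ with an inactive neuron has its output vector in $Z_{l-1}$, so the claim follows.
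\end{proof}

\begin{proof}[Proof of item (i) of Theorem \ref{thm:shallow}]
If $w_i\le0$ on $D$, then the generalized gradient with respect to $w_i$ vanishes for every mini-batch. By induction, a neuron that is inactive at $\Theta_0$ keeps its vector $w_i$ forever. Lemma \ref{lem:one} thus gives $\inf_n\cL(\Theta_n)>\inf_\theta\cL(\theta)$ outside of $\cA$.
\end{proof}

\section{Non-interpolable data sets with many global minimizers}\label{sec:min}

We place $K>l$ points with a large label, called \emph{slots}, on a parabola near a face of $D$. One neuron can fit one slot without affecting any other input. Many points with label zero, called \emph{guards}, prevent every better use of the neurons. The main result of this section, Proposition \ref{prop:min}, shows that any choice of $l$ slots yields a global minimizer. This remains exactly true after further data, called the \emph{core}, are inserted into a smaller cube.

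\subsection{Mathematical description of the data sets}

\begin{setting}\label{set:slots}
Assume Setting \ref{set:shallow}, let $K>l$ be an integer, let $0<\lambda<\lambda_1<\lambda_2<\lambda_3<1$, and let $Q=D_\lambda$. For $\iota>0$ and polynomials $\psi(t)=\psi_0+\psi_1t+\psi_2t^2$ let
\[
\pi(t)=\ctr+\frac{ht}{K+2}\,\mathbf e_1+(\lambda_3h-\iota t^2)\,\mathbf e_2,\qquad
\hat\psi(x)=\psi_0+\psi_1\frac{(K+2)(x_1-\ctr_1)}h+\psi_2\frac{\lambda_3h-x_2+\ctr_2}{\iota}.
\]
Fix $\iota$ so small that $\pi([0,K+1])\subseteq(a,b)^d\setminus D_{\lambda_2}$ and
\begin{equation}\label{eq:neg}
\hat\psi\le-1\text{ on }D_{\lambda_2}\qquad\text{whenever }\psi(t)=-(t-t')(t-t'')\text{ with }t',t''\in[0,K+1].
\end{equation}
For $N\ge2$, $Y>0$, and a data set $\cC$ with inputs in $Q$, let $\cD(N,Y,\cC)$ consist of
\begin{itemize}
\item the slots $s_j=\pi(j)$, $1\le j\le K$, with label $Y$,
\item for each $j\in\{0,\dots,K\}$ the guards $\pi(t)$ with label $0$, where $t$ runs through $N$ equidistant points from $j+\frac18$ to $j+\frac78$,
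\item for each $\sigma\in\{-1,1\}^d$ another $N$ distinct guards with label $0$ on the diagonal segment $\{\ctr+th\sigma\colon t\in[\lambda_1,\lambda_2]\}$, and
\item the core $\cC$.
\end{itemize}
\end{setting}

Note that $\hat\psi\circ\pi=\psi$ and that every affine function $w$ agrees on $\Pi$ with $\widehat{w\circ\pi}$. Let $\zeta=\frac1{128(1+H)}$ and let $g_j=\hat\psi$ for $\psi(t)=\zeta-(t-j)^2$. Then
\begin{equation}\label{eq:g}
g_j(s_j)=\zeta\qquad\text{and}\qquad g_j\le\zeta-\tfrac1{64}<0\ \text{ on $Q$ and at every input other than $s_j$}.
\end{equation}
An ANN that fits $l$ slots and takes the value $c$ at all other inputs has the total squared error
\begin{equation}\label{eq:E}
E(c)=(K-l)(c-Y)^2+\sum_{(x,y)\text{ guard or core}}(c-y)^2 .
\end{equation}

\subsection{The infimal risk}

\begin{prop}\label{prop:min}
Assume Setting \ref{set:slots}. Then there exists $N_0$ such that for all $N\ge N_0$, $Y>0$, and $\cC$ with
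\begin{equation}\label{eq:core}
\textstyle\sum_{(x,y)\in\cC}y^2\le\frac14Y^2\qquad\text{and}\qquad\sum_{(x,y)\in\cC}y\ge-Y
\end{equation}
the data set $\cD(N,Y,\cC)$ satisfies $M\inf_\theta\cL(\theta)=\min_cE(c)>0$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:min}]
By scaling we may assume $Y=1$. We have $\min E>0$, since \eqref{eq:E} contains the terms $(c-1)^2$ and $c^2$. By \eqref{eq:g} the ANN $c+\frac{1-c}\zeta\sum_{j=1}^l(g_j)_+$ has the total squared error $E(c)$. It remains to prove $M\cL(\theta)\ge\min E$, and for this we may assume
\begin{equation}\label{eq:good}
M\cL(\theta)\le E(0)\le K-l+\tfrac14 .
\end{equation}
Below, $o(1)$ refers to $N\to\infty$ and is uniform in $\theta$ and $\cC$.

Let $\varphi_i=w_i\circ\pi$ and $\varphi=\cN^\theta\circ\pi=c+\sum_iv_i(\varphi_i)_+$. A \emph{knot} is a pair $(i,t)$ such that the polynomial $\varphi_i$ changes sign at $t\in\R$. There are at most $2l$ knots, and between knots $\varphi$ is a polynomial of degree at most two. We use the following fact.
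\begin{itemize}
\item[$(*)$] If $\varphi$ agrees with a polynomial of degree at most two on a subinterval of length $\frac18$ of some $[j+\frac18,j+\frac78]$, $0\le j\le K$, then the coefficients of this polynomial are $o(1)$.
\end{itemize}
Indeed, each fifth of the subinterval contains a number of guards proportional to $N$, and by \eqref{eq:good} one of them satisfies $\varphi=O(N^{-1/2})$. Lagrange interpolation at such guards in the first, third, and last fifth gives $(*)$.

\emph{Step 1: Counting knots.} Call $j\in\{1,\dots,K\}$ \emph{served} if both $(j-\frac14,j)$ and $(j,j+\frac14)$ contain a knot. At most $l$ indices are served. If $j$ is not served, then $\varphi$ is a polynomial on $[j-\frac14,j]$ or on $[j,j+\frac14]$. In this case $(*)$ gives $\varphi(j)=o(1)$, and $s_j$ contributes $1-o(1)$ to $M\cL(\theta)$. For large $N$, \eqref{eq:good} therefore implies that exactly $l$ indices are served and that each of them satisfies $\varphi(j)\ge\frac12-o(1)$. Consequently, each served $j$ has exactly one knot $t^-\in(j-\frac14,j)$ and exactly one knot $t^+\in(j,j+\frac14)$, and there are no other knots.

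\emph{Step 2: Both knots belong to the same neuron.} Let $j$ be served. By $(*)$, the restrictions of $\varphi$ to $[j-\frac34,t^-]$ and $[t^+,j+\frac34]$ are polynomials $\varphi^-$ and $\varphi^+$ with coefficients $o(1)$. Let $i$ be the neuron with the knot at $t^-$. On $[t^-,t^+]$ we have $\varphi=\varphi^-+\psi_i$, where $\psi_i=\pm v_i\varphi_i$ is the polynomial that equals $v_i|\varphi_i|$ on this interval. For large $N$ we get
\[
\psi_i(t^-)=0,\qquad\psi_i(j)\ge\tfrac13,\qquad\psi_i(t^+)=(\varphi^+-\varphi^-)(t^+)=o(1).
\]
Hence $v_i>0$, the polynomial $\psi_i$ is concave, and $\psi_i(2t^+-j)\le2\psi_i(t^+)-\psi_i(j)<0$. So $\varphi_i$ changes sign in $(j,j+\frac12)$, where the only knot is at $t^+$. We conclude that
\[
\psi_i(t)=-\mu_i(t-t^-)(t-t^+)\qquad\text{with}\qquad\mu_i\ge16\,\psi_i(j)\ge1 .
\]
Different served indices give different neurons, so all $l$ neurons have this form.

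\emph{Step 3: All neurons vanish on $Q$.} Let $I$ be the set of all $i$ with $v_i\varphi_i=-\psi_i$. On $[\frac18,\frac12]$ all $\psi_i$ are negative, so $\varphi=c-\sum_{i\in I}\psi_i$ there. This polynomial has the coefficient $\sum_{i\in I}\mu_i$ at $t^2$. For large $N$, $(*)$ thus gives $I=\emptyset$ and $c=o(1)$. Therefore $v_iw_i=\hat\psi_i$ on $\Pi$, and \eqref{eq:neg} yields $v_iw_i(\ctr)\le-1$.

By \eqref{eq:good}, each diagonal segment contains a guard $x$ with $\cN^\theta(x)=o(1)$. As all $v_i$ are positive, $v_iw_i(x)\le\cN^\theta(x)-c=o(1)$. Each vertex of $Q$ is a convex combination of such a guard and $\ctr$, in which $\ctr$ has weight at least $1-\lambda/\lambda_1$. For large $N$ every $w_i$ is hence negative at the vertices of $Q$, and so on $Q$.

\emph{Step 4: Conclusion.} We have shown that $\cN^\theta=c$ on $Q$ and at the $K-l$ slots that are not served, and that $\cN^\theta\ge c$ everywhere. If $c\ge0$, this gives $M\cL(\theta)\ge E(c)$. If $c<0$, we discard the guards and use \eqref{eq:core} to obtain
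\[
M\cL(\theta)\ge(K-l)(c-1)^2+\sum_{\cC}(c-y)^2\ge E(0)-2c\Bigl(K-l+\sum_\cC y\Bigr)\ge E(0).\qedhere
\]
\end{proof}

\section{Steering randomly initialized neurons through the data}\label{sec:steer}

In this section we design the core. The main result, Proposition \ref{prop:steer}, shows that after four steps of GD the vectors $w_i$ are nearly positive multiples of $l$ different vectors $g_j$ and that all $v_i$ are positive.

The difficulty is that the force \eqref{eq:force} sees only the set of inputs on which a neuron is active. It does not see the sign of $v_i$, which decides the direction in which $w_i$ moves, and it cannot distinguish neurons that are active on all of $D$. The first two steps therefore encode the ratio $v_i/\ip{e,w_i}$, for a fixed vector $e$, in the position of the hyperplane $\{w_i=0\}$. The third step reads this position, and the fourth step sends the neuron to the corresponding slot. The data that drive the later steps exert almost no force at the earlier steps, because their labels cancel.

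\begin{setting}\label{set:steer}
Assume Setting \ref{set:shallow}, let $\Theta_0$ and $\cA$ be as in Theorem \ref{thm:shallow}, let $\varepsilon\in(0,\P(\cA))$, and let $\cD_0$ be a possibly empty data set with inputs in $(a,b)^d$.
\end{setting}

We assume Setting \ref{set:steer} throughout this section. The data set that we construct will contain $\cD_0$.

\subsection{A compact set of initial values}\label{sub:compact}

Choose $\lambda<1$ such that $Q=D_\lambda$ contains the inputs of $\cD_0$ in its interior, no vertex of $Q$ is the origin, and with probability at least $\P(\cA)-\varepsilon/3$ every $w_i$ of $\Theta_0$ is positive at some vertex of $Q$. Choose $\kappa\neq0$ with $|\kappa-\ctr_1|<\lambda h$ and let
\[
e(x)=1-x_1/\kappa\qquad\text{and}\qquad f(x)=1-x_2/\kappa .
\]
Then $\ip{e,f}=1$. Each of $e$ and $f$ is positive at half of the vertices of $Q$ and negative at the others.

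The ratios $\rho_i=v_i/\ip{e,w_i}$ are almost surely well defined at $\Theta_0$. They are independent and have densities. From a fine grid we hence obtain $K>l$ and disjoint non-degenerate compact intervals $J_1,\dots,J_K\subseteq\R\setminus\{0\}$ such that with probability at least $1-\varepsilon/3$ the $\rho_i$ lie in the interiors of $l$ different intervals. Let $\sigma_j$ be the sign of the elements of $J_j$. We use Setting \ref{set:slots} with these $\lambda$ and $K$.

Next we choose $q_1,\dots,q_K\in\R^{d+1}$ that change sign in the interior of $Q$ and satisfy
\begin{equation}\label{eq:q}
\sigma_j\ip{q_j,f}>0\qquad\text{and}\qquad\ip{q_j,g_j}=1 .
\end{equation}
To see that this is possible, note that $f$ and $g_j$ are linearly independent, because only $f$ changes sign on $Q$. As $d+1\ge3$, some interior point $x$ of $Q$ has $\tilde x\notin\operatorname{span}\{f,g_j\}$. We can then solve $q(x)=0$, $\ip{q,f}=\sigma_j$, $\ip{q,g_j}=1$. Up to a positive factor the requirements on $q_j$ are open conditions. So we may also arrange that $e,f,q_1,\dots,q_K$ are pairwise linearly independent. Let $\cU$ be the set of these vectors. Since $d\ge2$, each $u\in\cU$ has a zero $x_u\ne0$ in the interior of $Q$ at which no other element of $\cU$ vanishes.

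At a fixed point $x\neq0$ we have $w_i(x)\ne0$ almost surely. By inner regularity there is thus a compact set $\cK$ of parameter vectors with
\begin{equation}\label{eq:K}
\P(\Theta_0\in\cK)\ge\P(\cA)-\varepsilon
\end{equation}
on which the following holds:
\begin{itemize}
\item each $w_i$ is positive at some vertex of $Q$ and vanishes at no vertex of $Q$ and at no $x_u$,
\item each $\rho_i$ is defined and lies in the interior of some $J_{j(i)}$, and $j(1),\dots,j(l)$ are distinct.
\end{itemize}
We call the pairs $(w_i,v_i)$ that occur in $\cK$ \emph{initial neurons}. They form a compact set on which the index $j$, the sign $\tau$ of $v$, and the number $k\ge1$ of vertices with $w>0$ are locally constant. For each $u\in\cU$ we fix a closed ball $B_u\subseteq Q$ around $x_u$ so small that no initial $w$ and no element of $\cU\setminus\{u\}$ vanishes on $B_u$.

\subsection{Two idealized steps}

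A \emph{source} is a pair $(x,g)\in Q\times\R^{d+1}$ with \emph{position} $x$ and \emph{load} $g$. A finite family of sources defines the idealized force
\[
\bar F(w)=\sum_{(x,g)}g\,\one_{\{w(x)>0\}} .
\]
An idealized step maps $(w,v)$ to $(w+v\bar F(w),\,v+\ip{\bar F(w),w})$. A \emph{gate} with load $g$ consists of two sources $(x^+,g)$ and $(x^-,-g)$. It contributes $g$ to $\bar F(w)$ if $w(x^+)>0>w(x^-)$, it contributes $-g$ if $w(x^+)<0<w(x^-)$, and it contributes nothing if the two signs agree. For $\Lambda,\Gamma,R>0$ we use the following sources:
\begin{enumerate}[label=(S\arabic*)]
\item the source $(x,\Lambda e)$ for each vertex $x$ of $Q$,
\item a gate in $B_e$ with load $\Gamma f$ and $e(x^+)>0>e(x^-)$,
\item for each $j\le K$ and $\tau\in\{-1,1\}$ a gate $G_{j,\tau}$ in $B_f$ with load $Rq_j$,
\item for each $j\le K$ a gate in $B_{q_j}$ with load $R^3g_j$ and $q_j(x^+)>0>q_j(x^-)$.
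\end{enumerate}
We fix the positions in (S2) and (S4) now. Those in (S3) are provided by the next lemma.

\begin{lemma}\label{lem:ideal}
There exist $\Lambda,\Gamma>0$ and positions for (S3) such that the first two idealized iterates $(\bar w^1,\bar v^1)$ and $(\bar w^2,\bar v^2)$ of an initial neuron $(w,v)$ do not depend on $R$, are continuous in $(w,v)$, and have the following properties, where $j$ and $\tau$ are those of $(w,v)$:
\begin{enumerate}[(i)]
\item The functions $w$ and $\bar w^1$ vanish at no position of a source.
\item The function $\bar w^2$ vanishes at no position in (S3) or (S4). It satisfies $\bar w^2(x^+)>0>\bar w^2(x^-)$ at $G_{j,\tau}$ and has equal signs at the two positions of every other gate in (S3) and (S4).
\item It holds that $\bar v^2>0$ and $\ip{q_j,\bar w^2}>0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ideal}]
All limits in this proof are uniform over the initial neurons. As $w$ has constant sign on each $B_u$, no gate contributes to the first step, and $\bar F(w)=k\Lambda e$. As $\Lambda\to\infty$ we get, with $\rho=v/\ip{e,w}$,
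\[
\bar w^1/\Lambda\to kve,\qquad\bar v^1/\Lambda\to k\ip{e,w},\qquad\bar w^1/\bar v^1\to\rho e .
\]
We can therefore fix $\Lambda$ so large that the following holds:
\begin{itemize}
\item $\bar w^1$ has the sign of $\tau e$ at the positions in (S1) and (S2) and on all $B_u$ with $u\neq e$,
\item $\tau\ip{f,\bar w^1}>0$, and $\bar v^1$ has the sign $\tau\sigma_j$,
\item $\rho'=\bar w^1(x_f)/(\bar v^1e(x_f))$ lies in the interior of $J_j$,
\item the $2K$ intervals $I_{j,\tau}=\tau(2^{d-1}\Lambda+J_j)$ are disjoint.
\end{itemize}
Then $\bar F(\bar w^1)=2^{d-1}\Lambda e+\tau\Gamma f$, wherever in $B_f$ the gates (S3) are placed. Thus
\[
\bar w^2=\bar w^1+\bar v^1(2^{d-1}\Lambda e+\tau\Gamma f),
\]
and as $\Gamma\to\infty$ we have $\bar w^2/\Gamma\to\sigma_j|\bar v^1|f$ and $\bar v^2/\Gamma\to\tau\ip{f,\bar w^1}>0$. For large $\Gamma$ this and \eqref{eq:q} prove item (iii). Since $f$ has no zero on the balls $B_{q_1},\dots,B_{q_K}$, we also obtain the claims on (S4) in item (ii).

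Let $x(t)=x_f+t\kappa e(x_f)\Gamma^{-1}\mathbf e_2$. Then $e(x(t))=e(x_f)$ and $\Gamma f(x(t))=-te(x_f)$. For fixed $t$ and $\Gamma\to\infty$ we obtain
\[
\bar w^2(x(t))\to\bar v^1e(x_f)\bigl(\rho'+2^{d-1}\Lambda-\tau t\bigr)=\sigma_je(x_f)\,|\bar v^1|\,(t_*-t),
\]
where $t_*=\tau(2^{d-1}\Lambda+\rho')$ lies in the interior of $I_{j,\tau}$. As positions of $G_{j,\tau}$ we take the points $x(t)$ at the two endpoints $t$ of $I_{j,\tau}$. We let $x^+$ correspond to the left endpoint if $\sigma_je(x_f)>0$ and to the right endpoint otherwise. For large $\Gamma$ these points lie in $B_f$, and item (ii) follows because the intervals are disjoint. The formulas above show continuity and independence of $R$.
\end{proof}

By compactness we can fix $\varsigma>0$ such that for all initial neurons the following holds:
\begin{enumerate}[label=(R\arabic*)]
\item The signs in items (i) and (ii) of Lemma \ref{lem:ideal} do not change if the positions and the vectors $\bar w^1,\bar w^2$ are moved by at most $\varsigma$.
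\item Every $(w',v')$ within distance $\varsigma$ of $(\bar w^2,\bar v^2)$ satisfies $v'\ge\varsigma$ and $\ip{q_j,w'}\ge\varsigma$.
\item None of $q_1,\dots,q_K$ vanishes within distance $\varsigma$ of a position in (S4).
\end{enumerate}

\subsection{The first four steps of gradient descent}\label{sub:data}

Let $\gamma\in(0,\frac12]$, let $R\ge2$ be an integer, and put
\begin{equation}\label{eq:NY}
N=R^9\qquad\text{and}\qquad Y=\tfrac12\zeta\varsigma^2R^8 .
\end{equation}
We realize each source $(x,g)$ by a \emph{cluster} of data. Choose affinely independent points $z_0,\dots,z_d$ in the interior of $Q$ at distance less than $\varsigma$ from $x$, independently of $\gamma$ and $R$, and write $g=\sum_{k=0}^d\omega_k\tilde z_k$. Replace each $z_k$ by $N$ inputs with barycenter $z_k$ that lie in $Q$ within distance $\varsigma$ of $x$. A generic choice makes the inputs of all clusters and of $\cD_0$ pairwise distinct.

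Let the core $\cC$ consist of all clusters and $\cD_0$, and let $\cD=\cD(N,Y,\cC)$. Its size satisfies $M\asymp R^9$. Give the inputs that replace $z_k$ the label $M\omega_k/(2\gamma N)$. Then
\begin{equation}\label{eq:cluster}
\frac{2\gamma}M\sum_{(x',y)\text{ in the cluster}}y\,\tilde x'\,\one_{\{w(x')>0\}}
\end{equation}
equals $g\one_{\{w(x)>0\}}$ if $w$ has no zero within distance $\varsigma$ of $x$, and it is $O(\|g\|)$ for every $w$. The labels of the slots and of $\cD_0$ contribute $O(1/R)$ to \eqref{eq:force}. Hence $F(w)$ is the sum of the terms \eqref{eq:cluster} up to an error
\begin{equation}\label{eq:err}
O\bigl(R^{-1}+\gamma\sup\nolimits_D|\cN^\theta|\bigr).
\end{equation}
The sum of all loads is $2^d\Lambda e$, and its last coordinate is $2^d\Lambda$. So the labels of all clusters add up to $2^d\Lambda M/(2\gamma)$, and one step changes $c$ by $2^d\Lambda$ up to the error \eqref{eq:err}. The constants in these estimates do not depend on $\gamma$ and $R$.

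\begin{prop}\label{prop:steer}
There exists $\gamma_0\in(0,\frac12]$ such that for every $\gamma\in(0,\gamma_0]$ the following holds as $R\to\infty$, uniformly over all initial values in $\cK$. The fourth iterate of GD on $\cD$ satisfies
\[
w_i^4=R^4\alpha_i\,g_{j(i)}+O(R^3),\qquad v_i^4=R^4\beta_i+O(R^3),\qquad c^4=O(R^2)
\]
with numbers $\alpha_i,\beta_i\ge\varsigma$ that are $O(1)$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:steer}]
Superscripts on $w,v,c$ count the steps, and we omit the index $i$. By (R1) and \eqref{eq:err}, $(w^1,v^1)$ differs from $(\bar w^1,\bar v^1)$ by $O(\gamma+R^{-1})$, and $c^1=O(1)$. If this difference is at most $\varsigma$, then (R1) applies again. So $(w^2,v^2)$ differs from $(\bar w^2,\bar v^2)$ by $O(\gamma+R^{-1})$, and $c^2=O(1)$. We fix $\gamma_0$ such that both differences are at most $\varsigma$ for all $\gamma\le\gamma_0$ and all large $R$. By (R2), the bounded numbers $\alpha=\ip{q_j,w^2}$ and $\beta=v^2$ are then at least $\varsigma$.

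In the third step, (R1) shows that the clusters of (S3) and (S4) contribute exactly $Rq_j$ to the force. All other contributions are $O(1)$. Thus
\[
w^3=R\beta q_j+O(1),\qquad v^3=R\alpha+O(1),\qquad c^3=O(1).
\]
In the fourth step, (R3) shows for large $R$ that $w^3$ has the sign of $q_j$ on all clusters of (S4). Since $q_j$ has constant sign on $B_{q_{j'}}$ for $j'\ne j$, these clusters contribute exactly $R^3g_j$. The other clusters contribute $O(R)$, and the error \eqref{eq:err} is $O(R^2)$. Hence $F(w^3)=R^3g_j+O(R^2)$. The claim follows from \eqref{eq:step} and $\ip{q_j,g_j}=1$.
\end{proof}

\section{Convergence to global minimizers with optimal probability}\label{sec:conv}

After four steps each neuron is active only at its own slot, where the output exceeds the label. In this section we show that this activation pattern persists while the excess decays. This yields Theorem \ref{thm:main}, which contains item (ii) of Theorem \ref{thm:shallow}.

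\subsection{Convergence after the fourth step}

\begin{prop}\label{prop:conv}
Assume Setting \ref{set:steer}, let $\cK$, $\cD$, and $\gamma_0$ be as in Section \ref{sec:steer}, and let $\gamma\in(0,\gamma_0]$. For all sufficiently large $R$ and all initial values in $\cK$, GD on $\cD$ converges to a point $\theta$ with $M\cL(\theta)=\min E$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:conv}]
Constants may now depend on $\gamma$, but not on $R$, the initial value, or the number of steps. Let $c_*$ be the minimizer of $E$. It is the mean of the $M-l$ labels in \eqref{eq:E}, so $c_*=O(1)$. Put
\[
\mathbf s_i=\tilde s_{j(i)},\qquad z_i=\ip{w_i,\mathbf s_i},\qquad r_i=c+v_iz_i-Y,\qquad\eta=\frac{2\gamma}M\asymp R^{-9},\qquad\nu=\eta(M-l)\in(0,1].
\]
We call a parameter vector \emph{regular} if $|c|\le Y$ and if for all $i$
\[
0<v_i\le2v_i^4,\qquad0<z_i\le2z_i^4,\qquad v_iz_i\ge Y/2,\qquad w_i-w_i^4\in\R\mathbf s_i ,
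\]
where the superscript refers to the fourth iterate. Proposition \ref{prop:steer}, \eqref{eq:g}, and \eqref{eq:NY} give $v_i^4z_i^4\ge2Y-O(R^7)$. So the fourth iterate is regular and has $r_i^4>0$.

At a regular vector we have $v_i\asymp R^4$, $z_i\asymp R^4$, and $r_i=O(R^8)$. Moreover, \eqref{eq:g} and the choice of $\zeta$ show for every input $x\ne s_{j(i)}$ that
\[
w_i(x)=w_i^4(x)+(z_i-z_i^4)\frac{\ip{\mathbf s_i,\tilde x}}{\|\mathbf s_i\|^2}\le w_i^4(x)+Hz_i^4\le-\frac{R^4\alpha_i}{128}+O(R^3)<0 .
\]
So neuron $i$ is active only at $s_{j(i)}$, and these slots are distinct. Writing primes for the next iterate, \eqref{eq:step} becomes
\begin{equation}\label{eq:late}
w_i'=w_i-\eta r_iv_i\mathbf s_i,\qquad v_i'=v_i-\eta r_iz_i,\qquad c'-c_*=(1-\nu)(c-c_*)-\eta\textstyle\sum_ir_i .
\end{equation}
In particular $z_i'=z_i-\eta r_iv_i\|\mathbf s_i\|^2$. Multiplying out $v_i'z_i'$ gives
\begin{equation}\label{eq:r}
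r_i'=(1-\chi_i)r_i+(c'-c),\qquad\chi_i=\eta\bigl(|z_i|^2+|v_i|^2\|\mathbf s_i\|^2\bigr)-\eta^2r_iv_iz_i\|\mathbf s_i\|^2\asymp R^{-1}.
\end{equation}

Suppose that the iterates $4,\dots,\bar n$ are regular, and let
\[
S=\sum_{n=4}^{\bar n}\sum_{i=1}^l|r_i^n|\qquad\text{and}\qquad V=\sum_{n=4}^{\bar n}|c^{n+1}-c^n| .
\]
Taking absolute values in \eqref{eq:r} and summing gives $S=O(R(R^8+V))$. In the same way \eqref{eq:late} gives $\nu\sum_{n=4}^{\bar n}|c^n-c_*|\le|c^4-c_*|+\eta S$. Therefore
\[
V\le|c^4-c_*|+2\eta S=O(R^2)+O(R^{-8})V .
\]
For large $R$ we conclude that $V=O(R^2)$ and $S=O(R^9)$.

Next, \eqref{eq:r} implies $(-r_i')_+\le(1-\chi_i)(-r_i)_++|c'-c|$. Since $r_i^4>0$, we obtain
\[
r_i^{\bar n+1}\ge-V\qquad\text{and}\qquad\sum_{n=4}^{\bar n}(-r_i^n)_+=O(RV)=O(R^3).
\]
By \eqref{eq:late} the total increase of $v_i$ and of $z_i$ up to step $\bar n+1$ is thus $O(\eta R^7)=O(R^{-2})$. A single step changes them by $O(\eta R^{12})=O(R^3)$, so they remain positive. At step $\bar n+1$ we also have $c=O(R^2)$, $w_i-w_i^4\in\R\mathbf s_i$, and $v_iz_i=Y+r_i-c\ge Y-O(R^2)$. Hence this iterate is regular.

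By induction all later iterates are regular, and the bounds on $S$ and $V$ hold with $\bar n=\infty$. So the increments in \eqref{eq:late} are summable, $r_i^n\to0$, and $c^n\to c_*$. At regular vectors $M\cL=E(c)+\sum_i|r_i|^2$, which proves the claim.
\end{proof}

\begin{theorem}\label{thm:main}
Assume Setting \ref{set:steer}. Then there exists $\gamma_0>0$ such that for every $\gamma\in(0,\gamma_0]$ there exists a non-interpolable data set $\cD\supseteq\cD_0$ with inputs in $(a,b)^d$ on which GD with learning rate $\gamma$ converges to a global minimizer with probability at least $\P(\cA)-\varepsilon$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\gamma\le\gamma_0$ and take $\cD$ from Subsection \ref{sub:data}. The core has $O(R^9)$ labels of size $O(R^3)$. So $\sum_\cC y^2=O(R^{15})$, whereas $Y^2\asymp R^{16}$. The labels of the clusters have a positive sum, and those of $\cD_0$ do not depend on $R$. Thus \eqref{eq:core} and $N\ge N_0$ hold for large $R$. Propositions \ref{prop:min} and \ref{prop:conv} and \eqref{eq:K} complete the proof.
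\end{proof}

Item (ii) of Theorem \ref{thm:shallow} is the case $\cD_0=\emptyset$, since its bound is trivial for $\varepsilon\ge\P(\cA)$.

\subsection{The optimal exponent and the critical input dimension}\label{sub:cor}

Let $p$ be the probability that a standard normal $w\in\R^{d+1}$ is non-positive on $D$. In \cite{DHJ} all architectures are trained on initial segments of one sequence of data. The optimal bound is asymptotically attained in this format too.

\begin{cor}\label{cor:rate}
For every $l\in\N$ let the architecture $(d,l,1)$ be initialized by a positive multiple of a standard normal vector. Then there exist a sequence of pairs in $D\times\R$ with distinct inputs and numbers $M_l\in\N$, $\gamma_l>0$ with the following property. The first $M_l$ pairs are non-interpolable at width $l$, and on them GD with learning rate $\gamma_l$ converges to a global minimizer with probability $(1+o(1))(1-p)^l$ as $l\to\infty$.
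\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Apply Theorem \ref{thm:main} for $l=1,2,\dots$ with $\varepsilon=(1-p)^l/(l+1)$, taking for $\cD_0$ the data set of the previous stage. The matching upper bound is item (i) of Theorem \ref{thm:shallow}.
\end{proof}

\begin{cor}\label{cor:dim}
Let $[a,b]=[-1,1]$ and let $\mathbf P(d,l)$ be the supremum, over all learning rates and all non-interpolable data sets, of the probability that GD with standard normal initialization converges to a global minimizer for the architecture $(d,l,1)$. Then for every $\epsilon>0$ it holds as $l\to\infty$ that
\[
\mathbf P(d,l)\to0\ \text{ if }\ 2\le d\le\frac{(2-\epsilon)\ln l}{\ln\ln l}\qquad\text{and}\qquad\mathbf P(d,l)\to1\ \text{ if }\ d\ge\frac{(2+\epsilon)\ln l}{\ln\ln l}.
\]
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:dim}]
Theorem \ref{thm:shallow} gives $\mathbf P(d,l)=(1-p)^l$. Here $p=\P(\sum_{k=1}^d|Z_k|\le Z_0)$ with independent standard normal $Z_k$, which decreases in $d$. The $\ell^1$-ball of radius $t$ has volume $(2t)^d/d!$, and the Gaussian density is at most $(2\pi)^{-d/2}$. So $p\le\E|Z_0|^d/d!\le d^{d/2}/d!$. Conversely, $p\ge\P(Z_0\ge\sqrt d)\,\P(|Z_1|\le d^{-1/2})^d$. Hence $\ln p=-\frac12d\ln d+O(d)$. This gives $lp\to\infty$ in the first case and $lp\to0$ in the second.
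\end{proof}

\section{Convergence for deep ANNs with a narrow first hidden layer}\label{sec:deep}

In this section we prove Theorem \ref{thm:deep}. The data force both neurons of the first hidden layer to vanish at two inputs with different labels. The infimal risk is then positive for a reason that the later layers cannot remedy (Proposition \ref{prop:collapse}). These layers only have to transmit a scalar signal, and inactive neurons in them do no harm.

\subsection{A positive infimal risk caused by the first hidden layer}

\begin{setting}\label{set:deep}
Use $\xi_i(x)=4(x_i-\ctr_i)/h$, $i\in\{1,2\}$, as coordinates on $\Pi$, and let $T=(\xi_1)_++(\xi_2)_+$. Let $S_1,S_2,S_3\subseteq\Pi$ be the circles of radius $\frac14$ with centers $(2,-1)$, $(-1,2)$, and $(1,1)$. Let $x^1=(-2,-3)$, $x^2=(-3,-2)$, $y^1=1$, and $y^2=-1$. Choose $x^3,x^4,\dots$ such that for every $N\in\{4,8,16,\dots\}$ the points $x^3,\dots,x^{3N+2}$ are the vertices of regular $N$-gons inscribed in $S_1$, $S_2$, and $S_3$. Let $y^m=T(x^m)$ for $m\ge3$, and let $\ell$ satisfy \eqref{eq:arch}.
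\end{setting}

\begin{prop}\label{prop:collapse}
Assume Setting \ref{set:deep}. If $N\in\{4,8,16,\dots\}$ is sufficiently large, then the first $M=3N+2$ pairs satisfy $\min_\theta\cL(\theta)=2/M$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:collapse}]
The architecture realizes the non-negative function $T$, which has risk $2/M$. It thus suffices to show that $M\cL(\theta)\le2$ implies $\cN^\theta(x^1)=\cN^\theta(x^2)$. Let $w_1,w_2$ be the preactivations of the first hidden layer and write $W_2=(v_1,v_2)$. Gradients in this proof refer to $(\xi_1,\xi_2)$, and $o(1)$ refers to $N\to\infty$, uniformly in $\theta$.

There are at most $P=2^{\ell_1+\dots+\ell_{L-1}}$ activation patterns of the hidden neurons. On each circle $S_k$ at least $N/P$ inputs therefore share one pattern, and on them $\cN^\theta$ agrees with one affine function. At least half of these inputs satisfy $|\cN^\theta-T|\le2\sqrt{P/N}$. For large $N$, three of the latter have mutual distances bounded below in terms of $P$. Since they lie on a circle on which $T$ is affine, the gradient of the affine function differs from that of $T$ by $o(1)$. Let $\bar x^k\in S_k$ be one of these inputs and let $I_k=\{i\colon w_i(\bar x^k)>0\}$.

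The second hidden layer has only one neuron. So the gradient just found is a scalar multiple of $\sum_{i\in I_k}v_i\nabla w_i$. For $k=1,2,3$ this sum is therefore a non-zero multiple of $(1,0)+o(1)$, $(0,1)+o(1)$, and $(1,1)+o(1)$, respectively. For large $N$ it follows that $I_1,I_2,I_3$ are the three non-empty subsets of $\{1,2\}$.

Suppose that $I_1=\{1,2\}$ and write $I_2=\{i\}$. Then $\nabla w_i$ is a non-zero multiple of $(0,1)+o(1)$. The values of $\xi_2$ at $\bar x^1,\bar x^3,\bar x^2$ increase in this order by steps of at least $\frac12$. So $w_i(\bar x^3)$ lies between the positive numbers $w_i(\bar x^1)$ and $w_i(\bar x^2)$, although $i\notin I_3$. This is a contradiction. By symmetry $I_2\ne\{1,2\}$, and we may assume $I_1=\{1\}$ and $I_2=\{2\}$.

Now $\nabla w_1$ is a non-zero multiple of $(1,0)+o(1)$, and $w_1(\bar x^1)>0\ge w_1(\bar x^2)$. We have $\xi_1(\bar x^1)\ge\frac74$ and $\xi_1(\bar x^2)\in[-\frac54,-\frac34]$, while $\xi_1\le-2$ at $x^1$ and $x^2$. Hence $w_1$ is negative at $x^1$ and $x^2$. The same holds for $w_2$, so $\cN^\theta(x^1)=\cN^\theta(x^2)$.
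\end{proof}

We fix such an $N$. After multiplication of all labels by $A>0$ the minimal risk is $2A^2/M$.

\subsection{Local convergence with constants independent of the architecture}

\begin{lemma}\label{lem:PL}
Let $\cE\ge0$ be a smooth function, let $B$ be the closed ball of radius $\varrho$ around $\theta_0$, and let $\gamma,\mu>0$ satisfy $4\sqrt{\cE(\theta_0)}<\mu\varrho$. Assume $\gamma\|\nabla^2\cE\|\le1$ on $B$ and $\|\nabla\cE\|\ge\mu\sqrt\cE$ on $B\cap\{\cE\le\cE(\theta_0)\}$. Then the sequence $\theta_{n+1}=\theta_n-\gamma\nabla\cE(\theta_n)$ has length less than $\varrho$ and converges to a zero of $\cE$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:PL}]
Follow the polygon through the iterates as long as it stays in $B$. At a point $\theta=\theta_n-t\nabla\cE(\theta_n)$, $t\in[0,\gamma]$, of this part, Taylor's formula gives $\cE(\theta)\le\cE(\theta_n)-\frac t2\|\nabla\cE(\theta_n)\|^2$. Consequently $\|\theta-\theta_n\|\le\frac4\mu\bigl(\sqrt{\cE(\theta_n)}-\sqrt{\cE(\theta)}\bigr)$. The length of this part is thus at most $4\sqrt{\cE(\theta_0)}/\mu<\varrho$, and the polygon never reaches $\partial B$. So $\theta_n$ converges, $\nabla\cE(\theta_n)\to0$, and $\cE(\theta_n)\to0$.
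\end{proof}

We apply Lemma \ref{lem:PL} to an ANN with a \emph{frozen} activation pattern. Declare neuron $i$ of the first hidden layer active exactly where $\xi_i>0$. Declare the neuron of the second hidden layer active everywhere, and declare each later hidden neuron either active everywhere or inactive everywhere. With $c=\fb_L$ the resulting output has the form
\[
\bar\cN^\theta(x)=c+\Psi(\theta)+U(\theta)\sum_{i=1}^2v_iw_i(x)\one_{\{\xi_i(x)>0\}},
\]
where $\Psi$ and $U$ are polynomials that do not involve $c,w_1,w_2$. Let
\[
\cE(\theta)=\frac1M\sum_{m=1}^M|\bar\cN^\theta(x^m)-AT(x^m)|^2 .
\]
Since $\bar\cN^\theta(x^1)=\bar\cN^\theta(x^2)$, the risk for the labels $Ay^m$ equals $\cE+2A^2/M$ wherever the true pattern on the data is the frozen one.

Let $w^\Pi$ be the linear combination of $1,\xi_1,\xi_2$ that agrees with $w$ on $\Pi$. On the data we have
\begin{equation}\label{eq:res}
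\bar\cN^\theta-AT=\omega_0+\sum_{i=1}^2\omega_i\one_{\{\xi_i>0\}}\qquad\text{with}\qquad\omega_0=c+\Psi,\quad\omega_i=Uv_iw_i^\Pi-A\xi_i .
\end{equation}
We write $\omega=(\omega_0,\omega_1,\omega_2)$.

\begin{lemma}\label{lem:unif}
Assume Setting \ref{set:deep}. There exist $\varrho\in(0,\frac14)$ and $\mu,C_0>0$, depending only on $D$, such that for all $0<A\le s$ and all $\theta$ with $\max_i\|w_i/s-\xi_i\|\le2\varrho$ the following holds:
\begin{enumerate}[(i)]
\item Each $w_i$ has the sign of $\xi_i$ at every input.
\item It holds that $C_0^{-1}\|\omega\|\le\sqrt{\cE(\theta)}\le C_0\|\omega\|$.
\item If $\sqrt{\cE(\theta)}\le\varrho A$, then $\|\nabla\cE(\theta)\|\ge\mu As^{-1}\sqrt{\cE(\theta)}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:unif}]
Item (i) holds for small $\varrho$, because $|\xi_i|\ge\frac34$ at every input.

The mean square of an affine function over a regular $N$-gon, $N\ge3$, equals its mean square over the circumscribed circle. On $S_1,S_2,S_3$ the residual \eqref{eq:res} equals $\omega_0+\omega_1$, $\omega_0+\omega_2$, and $\omega_0+\omega_1+\omega_2$. These three functions determine $\omega$, and each circle carries at least a quarter of the data. This proves item (ii).

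For item (iii) choose $\varrho$ with $C_0\varrho\le\frac12\min_i\|\xi_i\|$. Then $\|\omega_i\|\le\frac12A\|\xi_i\|$, so $|Uv_i|\,\|w_i^\Pi\|\ge\frac12A\|\xi_i\|$. Hence $|Uv_i|\ge A/(Cs)$ with $C$ depending only on $D$. Consider the direction in which $c$ moves with velocity $\omega_0$, each $w_i$ moves with velocity $\omega_i/(Uv_i)$, and all other parameters rest. The derivative of $\bar\cN^\theta$ in this direction is the residual \eqref{eq:res}, so the derivative of $\cE$ is $2\cE$. The norm of the direction is at most $C'sA^{-1}\sqrt\cE$ with $C'$ depending only on $D$. This proves item (iii).
\end{proof}

\subsection{Lower bounds for the probability of convergence}

\begin{lemma}\label{lem:gain}
Let $\ell$ satisfy \eqref{eq:arch} and let $G_k\in\R^{\ell_k\times\ell_{k-1}}$, $3\le k\le L$, be independent standard normal matrices. Put $u_2=1$ and $u_k=\sqrt{2/\ell_k}\,\Delta_kG_ku_{k-1}$ for $3\le k<L$. Here $\Delta_k$ is the diagonal $0$-$1$ matrix that marks the positive coordinates either (a) of $G_ku_{k-1}$ or (b) of a further independent standard normal vector. Then for every $\eta>0$ the probability that $U_0=G_Lu_{L-1}$ satisfies $|U_0-1|<\eta$ has a positive lower bound that depends only on $\eta$ and $\Sigma$.
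\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
In both cases, conditionally on $u_{k-1}$, the number $\|u_k\|^2$ is $\|u_{k-1}\|^2$ times the average of $\ell_k$ independent copies of $2(Z_+)^2$ with $Z$ standard normal. These have mean $1$ and variance $5$. So $X=\|u_{L-1}\|^2$ satisfies $\E X=1$ and $\E X^2=\prod_k(1+5/\ell_k)\le m$, where $m=\exp(5\Sigma)$. The Paley--Zygmund and Markov inequalities give $\P(\frac12\le X\le8m)\ge\frac1{4m}-\frac1{8m}$. Conditionally on $u_{L-1}$, the variable $U_0$ is centered normal with variance $X$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
We use the data from Setting \ref{set:deep}, with $M$ from Proposition \ref{prop:collapse} and $\varrho,\mu$ from Lemma \ref{lem:unif}. Let $\vartheta$ be a standard normal parameter vector and let $G_3,\dots,G_L$ be its last weight matrices. Define $u_k$ and $U_0$ by case (a) of Lemma \ref{lem:gain} for item (i), and by case (b) with the biases of $\vartheta$ for item (ii). For $\eta\in(0,\varrho)$ let $\mathcal B$ be the event that $\vartheta$ satisfies
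\[
\max\bigl\{\|w_1-\xi_1\|,\ \|w_2-\xi_2\|,\ |v_1-1|,\ |v_2-1|,\ |\fb_2-1|,\ |c+1|,\ |U_0-1|\bigr\}<\eta .
\]
In both items we shall reach a point with
\begin{equation}\label{eq:start}
\sqrt{\cE}\le C_1\eta A,
\end{equation}
where $C_1$ depends only on $D$. We fix $\eta$ with $C_1\eta<\min\{\varrho,\mu\varrho/4\}$. By independence and Lemma \ref{lem:gain} we have $\P(\mathcal B)\ge2\delta$ for some $\delta>0$ that depends only on $D$ and $\Sigma$.

On $\mathcal B$ all $u_k$ are non-zero. So almost surely on $\mathcal B$ no coordinate of any $G_ku_{k-1}$ and no bias vanishes. We restrict $\vartheta$ to a compact subset of $\mathcal B$ of probability at least $\delta$ on which all these numbers are bounded away from zero. The $O$-constants below may depend on this set and on the architecture.

\emph{Item (i).} Let $A=s=1$. For a large number $R$ we obtain $\Theta_0$ from $\vartheta$ by setting
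\[
W_k=R\sqrt{2/\ell_k}\,G_k\quad(3\le k<L)\qquad\text{and}\qquad W_L=R^{3-L}G_L .
\]
Let $\|\theta-\Theta_0\|\le\varrho$ and let $x$ be an input. The first hidden layer has the frozen pattern by Lemma \ref{lem:unif}. The preactivation $z$ of the second hidden layer is bounded and at least $\frac12$. By induction the preactivation of layer $k\in\{3,\dots,L-1\}$ is
\[
R^{k-2}\bigl(z\sqrt{2/\ell_k}\,G_ku_{k-1}+O(R^{-1})\bigr).
\]
For large $R$ no preactivation vanishes, and the true pattern on the whole ball is the frozen pattern given by the matrices $\Delta_k$.

For this pattern we have $U(\Theta_0)=U_0$. A hidden bias in layer $k\ge3$ contributes $O(R^{2-k})$ to the output, so $\Psi(\Theta_0)=U_0\fb_2+O(R^{-1})$. We fix $R$ so large that \eqref{eq:res} and Lemma \ref{lem:unif} give \eqref{eq:start} at $\Theta_0$. By compactness, all sufficiently small $\gamma$ satisfy $\gamma\|\nabla^2\cE\|\le1$ on all balls in question. Lemmas \ref{lem:PL} and \ref{lem:unif} show that GD stays in the ball and converges to a zero of $\cE$. This is a global minimizer by Proposition \ref{prop:collapse}.

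\emph{Item (ii).} Let $\Theta_0=s\vartheta$ and $A=s^L\prod_{k=3}^{L-1}(\ell_k/2)^{1/2}$, so that $A\le s$ for small $s$. We freeze the pattern given by the signs of the biases of $\vartheta$. Then $U(\Theta_0)=AU_0/s^2$. We first run GD on $\cE$ and check the pattern afterwards.

As long as $\theta=O(s)$, we have $\partial_c\bar\cN^\theta=1$, and all other partial derivatives of $\bar\cN^\theta$ are $O(s)$. This gives $\|\nabla^2\cE\|\le2+O(s)\le1/\gamma$. Let $\bar r$ be the mean of the residual \eqref{eq:res} over the data. The residual equals $\bar r+O(s^L)$ at every input, and $c=\bar r+O(s^2)$. One step changes $c$ by $-2\gamma\bar r$ and the other parameters by $O(\gamma s(|\bar r|+s^L))$. So it maps $\bar r$ to
\[
(1-2\gamma)\bar r+O\bigl(\gamma s^2(|\bar r|+s^L)\bigr).
\]
For small $s$, the number $|\bar r|$ thus shrinks at least by the factor $1-\gamma$ as long as $|\bar r|\ge s^{L+1}$. After $O(\gamma^{-1}\ln(1/s))$ steps we reach a point with $|\bar r|<s^{L+1}$. Up to then the parameters other than $c$ have moved by $O(s^2)$, which also shows inductively that $\theta$ remains $O(s)$.

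At this point $\omega_1$ and $\omega_2$ differ from their initial values by $O(s^{L+1})$. These initial values are at most $\eta A$ times a constant depending only on $D$. The bound on $\bar r$ then controls $\omega_0$ in the same way, and \eqref{eq:start} holds for small $s$. By Lemma \ref{lem:unif} we can apply Lemma \ref{lem:PL} at this point with radius $\varrho s$ and constant $\mu A/s$. The rest of the path has length less than $\varrho s$ and converges to a zero of $\cE$.

It remains to check the pattern. For the first hidden layer we use item (i) of Lemma \ref{lem:unif}. The derivative of $\bar\cN^\theta$ with respect to a bias of a later hidden layer is $O(s)$ and does not depend on the input. Each increment of such a bias is therefore $O(s)$ times the increment of $c$, and the bias moves by $O(s^2)$ in total. The corresponding preactivation differs from the bias by $O(s^2)$, while the initial bias has absolute value $\asymp s$. For small $s$ no preactivation therefore vanishes, and the true pattern is the frozen one at all iterates and in the limit. Hence the path is that of GD on $\cL$, and its limit is a global minimizer.
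\end{proof}

\end{document}
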